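\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\HH}{\mathcal{H}}

\title{A short proof of the approximation theorem\\ for multi-layer random features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neural Network Gaussian Process kernel (NNGP) attaches a reproducing kernel
Hilbert space to a feed-forward architecture. Takhanov (2024) proved that networks
of finite width approximate every function of this space, with an error controlled
by the norm of the function and the sizes of the layers. We give an elementary
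proof of this theorem in two steps. One regularized linear equation produces the
output weights and accounts for both the sampling error and the bias of the random
features. One induction over the layers bounds that bias. The proof uses neither
square roots of operators nor the Hilbert space of the finite-width kernel. It also
gives a slightly smaller bound, with no unspecified constant, for an arbitrary
distribution of inputs.
\end{abstract}

\section{Introduction}
Kernels offer a convenient language for describing what a wide neural network (NN)
can represent. When the weights are Gaussian and the layers grow, the output of an NN
tends to a Gaussian process \citep{Neal,Lee}. Its covariance, the NNGP, generates a
reproducing kernel Hilbert space (RKHS), and one may ask how many neurons suffice to
approximate a member of that space.

Theorem~4 of \citet{Takhanov}, the main theorem of that paper, gives an answer. Take
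$T$ parallel blocks of depth $L$, each with inner widths $n_1,\dots,n_{L-1}$ and one
output, and combine them linearly. For a fixed depth and a fixed activation function
that is bounded together with four derivatives, such a network approximates any
function of unit RKHS norm with $L_2$-error
$\mathcal{O}(\min(T,n_1,\dots,n_{L-1})^{-1/2})$. The exact bound is recalled in
Remark~\ref{rem:source}.

The original proof, which is the only one we know of, passes through three auxiliary
theorems and eight lemmas. It first approximates functions from a second RKHS, that
of the finite-width kernel. It then estimates the variance of the empirical kernel
and, by a further recursion, its bias. Finally, it moves the target from one RKHS to
the other. This last step identifies each space with the range of the square root of
an integral operator \citep{CZ} and compares the two roots by an operator H\"older
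inequality \citep{AP}.

Two observations shorten the argument. First, the target need not be moved. If the
output weights come from a regularized equation, then the squared bias and the
variance of the approximation are bounded by the two halves of one quadratic form,
and Cauchy--Schwarz bounds that form (Theorem~\ref{thm:features}). Second, the
empirical kernel can be compared with the NNGP directly, without centering it at its
own mean. The first two moments of the difference then have a common majorant, and a
single induction treats both (Theorem~\ref{thm:bias}). Together these statements give
the approximation theorem (Theorem~\ref{thm:main}).

{\bf Related work.} Approximation by an average of independent samples is Maurey's
argument \citep{Pisier}. It was applied to NNs by \citet{Barron} and to random
features by \citet{RR}. Tikhonov regularization of an integral operator is a standard
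device of learning theory \citep{CZ}, which \citet{Bach} and \citet{Rudi} used to
analyze unbiased random features. Theorem~\ref{thm:features} combines these two ideas
and lets the regularization absorb a bias in the kernel. For deep random networks
whose last-layer neurons share the lower layers, approximation of the RKHS was
established by \citet{DFS}, with widths of order $\delta^{-4}$, up to logarithms, for
accuracy $\delta$. \citet{Hanin} developed expansions of network statistics in the
inverse width. The ingredients of our Theorem~\ref{thm:bias} are conditioning on the
lower layers and a second-order expansion in the covariance. Both appear in
\citet{Hanin} and \citet{Takhanov}, and only their arrangement is ours. The formula
for differentiating a Gaussian expectation in the covariance is classical
\citep{Price} and was also used by \citet{DFS}.

\section{Preliminaries and notations}
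Throughout, $\mu$ is a Borel probability measure on a Borel set
$\Om\subseteq\R^n$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ without
a subscript refer to $L_2(\Om,\mu)$. By a kernel we mean a bounded, Borel, symmetric,
positive semidefinite function $K:\Om\times\Om\to\R$. Its RKHS is $\HH_K$, and its
integral operator is ${\rm O}_Ku(\x)=\int K(\x,\y)u(\y)\,d\mu(\y)$. Every
$v\in\HH_K$ is Borel, being a pointwise limit of linear combinations of the functions
$K(\x,\cdot)$, and satisfies $|v(\x)|\le\|v\|_{\HH_K}\sqrt{K(\x,\x)}$.

We write $C_b^k$ for the class of functions whose derivatives of orders $0,\dots,k$
are bounded and continuous. For $\psi:\R^2\to\R$ and a positive semidefinite
$2\times2$ matrix $P$, possibly singular, we put
\[
G_\psi(P)=\E_{\z\sim\mathcal{N}(\mathbf{0},P)}[\psi(\z)],\qquad
|\psi|_k=\sum_{a_1,\dots,a_k\in\{1,2\}}
\|\partial_{a_1}\cdots\partial_{a_k}\psi\|_\infty .
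\]
The Appendix contains complete proofs, none of which relies on the works cited above.

\section{The random feed-forward network and its kernels}
Fix a bounded Borel activation function $\sigma$, applied to vectors entrywise, and
widths $n_0=n,n_1,\dots,n_L$ with $n_L=1$. Let $\theta=(W^{(1)},\dots,W^{(L)})$, where
$W^{(h)}\in\R^{n_h\times n_{h-1}}$. All entries are independent centered Gaussians,
of variance $1$ for $h=1$ and $1/n_{h-1}$ for $h\ge2$. The layers compute
\[
\alpha^{(0)}(\x,\theta)=\x,\qquad
\alpha^{(h)}(\x,\theta)=\sigma\big(W^{(h)}\alpha^{(h-1)}(\x,\theta)\big),
\]
and the scalar $\alpha^{(L)}(\x,\theta)$ is the output of one block.

Start from $\Sigma^{(0)}(\x_1,\x_2)=\Sigma^{(0)}_{\rm emp}(\x_1,\x_2)=\x_1^\top\x_2$.
For $h\ge1$, the NNGP and the empirical kernel are
\begin{align*}
\Sigma^{(h)}(\x_1,\x_2)
 &=\E_{\z\sim\mathcal{N}(\mathbf{0},\Lambda^{(h-1)})}[\sigma(z_1)\sigma(z_2)],\\
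\Sigma^{(h)}_{\rm emp}(\x_1,\x_2)
 &=\frac1{n_h}\sum_{i=1}^{n_h}\alpha^{(h)}_i(\x_1,\theta)\,\alpha^{(h)}_i(\x_2,\theta).
\end{align*}
Here $\Lambda^{(h)}=[\Sigma^{(h)}(\x_a,\x_b)]_{a,b=1}^2$, and we define
$\Lambda^{(h)}_{\rm emp}$ from $\Sigma^{(h)}_{\rm emp}$ in the same way. The
finite-width kernel is
\begin{equation}\label{eq:finite}
\tilde\Sigma^{(L)}(\x_1,\x_2)=\E\,\Sigma^{(L)}_{\rm emp}(\x_1,\x_2)
=\E\big[\alpha^{(L)}(\x_1,\theta)\,\alpha^{(L)}(\x_2,\theta)\big].
\end{equation}
For $\sigma\in C_b^4$ we use the constants $C_1,C_2$ of \citet{Takhanov}:
\begin{gather*}
M=\max\big(\|\sigma''''\|_\infty\|\sigma\|_\infty,\
\|\sigma'''\|_\infty\|\sigma'\|_\infty,\ \|\sigma''\|_\infty^2\big),\\
C_1=\|\sigma\|_\infty^2\sqrt M,\qquad
C_2=\max\big(2\|\sigma''\|_\infty\|\sigma\|_\infty,\ 2\|\sigma'\|_\infty^2,\
\tfrac52\big).
\end{gather*}

\section{Main results}
We begin with a statement about arbitrary random features that reproduce a kernel
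only approximately.

\begin{theorem}\label{thm:features}
Let $K$ be a kernel, $\theta$ a random parameter, and $\phi_\theta(\x)$ a jointly
measurable function with $|\phi_\theta(\x)|\le B$, where $B>0$. Suppose that
\[
\big|\E[\phi_\theta(\x)\phi_\theta(\y)]-K(\x,\y)\big|\le\varepsilon
\qquad\text{for all }\x,\y\in\Om .
\]
Then for every $f\in\HH_K$ and $T\in\mathbb{N}$ there is a bounded measurable
function $g$ such that, for independent copies $\theta_1,\dots,\theta_T$ of $\theta$,
\[
\E\Big\|f-\frac1T\sum_{i=1}^Tg(\theta_i)\phi_{\theta_i}\Big\|^2
\le\|f\|_{\HH_K}^2\max\Big(\frac{B^2}T,\ \varepsilon\Big).
\]
\end{theorem}

The weights are explicit. If $\lambda$ is the maximum on the right and $A$ is the
covariance operator $v\mapsto\E[\langle v,\phi_\theta\rangle\phi_\theta]$, then
$g(\theta)=\langle(A+\lambda I)^{-1}f,\phi_\theta\rangle$. To apply the theorem to
the blocks of an NN, we need a value of $\varepsilon$.

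\begin{theorem}\label{thm:bias}
If $\sigma\in C_b^4$, then for all $\x_1,\x_2\in\R^n$,
\[
\big|\tilde\Sigma^{(L)}(\x_1,\x_2)-\Sigma^{(L)}(\x_1,\x_2)\big|
\le C_1^2\sum_{j=1}^{L-1}\frac{C_2^{2L-2j}}{n_j}.
\]
\end{theorem}

The proof follows the matrix $\Lambda^{(h)}_{\rm emp}-\Lambda^{(h)}$ through the
network. Layer $h$ multiplies the bound on the mean squares of its entries by $C_2^2$
and adds $\|\sigma\|_\infty^4/n_h$. The means of the entries never exceed $M$ times
the same bound in absolute value. Substituting Theorem~\ref{thm:bias} into
Theorem~\ref{thm:features} gives the main result.

\begin{theorem}\label{thm:main}
Let $\mu$ be a Borel probability measure on a Borel set $\Om\subseteq\R^n$, let
$\sigma\in C_b^4$, and let $n_1,\dots,n_L,T\in\mathbb{N}$ with $n_L=1$. For every
$f\in\HH_{\Sigma^{(L)}}$ there is a network
\[
\tilde f(\x)=\sum_{i=1}^Tw_i\,
\sigma\big(W^{(i,L)}\sigma(\cdots\sigma(W^{(i,1)}\x)\cdots)\big),
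\qquad W^{(i,h)}\in\R^{n_h\times n_{h-1}},\quad w_i\in\R,
\]
such that
\begin{equation}\label{eq:main}
\|f-\tilde f\|\le\|f\|_{\HH_{\Sigma^{(L)}}}
\max\bigg(\frac{\|\sigma\|_\infty}{\sqrt T},\
C_1\Big(\sum_{j=1}^{L-1}\frac{C_2^{2L-2j}}{n_j}\Big)^{1/2}\bigg).
\end{equation}
The same bound holds in root mean square when the blocks are independent copies of
$\theta$ and only the $w_i$ are fitted. For $L=1$, any bounded Borel $\sigma$ is
allowed, and the second entry of the maximum is omitted.
\end{theorem}

\begin{remark}\label{rem:source}
Theorem~4 of \citet{Takhanov} assumes in addition that $\Om$ is compact and that $\mu$
has full support in $\Om$. For the same architecture and some universal constant $c$,
it asserts the bound
\[
\|f-\tilde f\|\le\|f\|_{\HH_{\Sigma^{(L)}}}
\bigg(\frac{\|\sigma\|_\infty}{\sqrt T}
+c\,C_1\Big(\sum_{j=1}^{L-1}\frac{C_2^{2L-2j}(L-j)}{n_j}\Big)^{1/2}\bigg).
\]
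This follows from \eqref{eq:main} with $c=1$, because $L-j\ge1$ and the maximum of
two nonnegative numbers is at most their sum.
\end{remark}

\begin{remark}
If $n_j\ge(L-1)M\|\sigma\|_\infty^2C_2^{2L-2j}\,T$ for all $j<L$, then the right side
of \eqref{eq:main} equals $\|\sigma\|_\infty\|f\|_{\HH_{\Sigma^{(L)}}}/\sqrt T$. This
is exactly the bound that Maurey's argument gives for blocks of infinite width.
\end{remark}

\section{Conclusions}
The approximation theorem for the RKHS of the NNGP follows from a bias--variance
computation for regularized weights and one induction on $2\times2$ matrices.
Compactness of the domain, full support of the measure and the factors $L-j$ are not
needed. The architecture enters only through Theorem~\ref{thm:bias}, so a uniform
bias estimate for any other bounded block gives an approximation theorem in the same
way.

\appendix

\section{Proof of Theorem~\ref{thm:features}: regularized output weights}
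\begin{proof}
Let $\lambda=\max(B^2/T,\varepsilon)>0$, and let $A$ be the integral operator of the
kernel $\E[\phi_\theta(\x)\phi_\theta(\y)]$. By Fubini's theorem,
\[
Av=\E[\langle v,\phi_\theta\rangle\phi_\theta],\qquad
\langle v,Av\rangle=\E\langle v,\phi_\theta\rangle^2\ge0 .
\]
Since $A$ is bounded, self-adjoint and nonnegative, the equation $Au+\lambda u=f$ has
a solution $u\in L_2(\Om,\mu)$. Put
\[
g(\theta)=\langle u,\phi_\theta\rangle,\qquad
S=\langle u,f\rangle=\langle u,Au\rangle+\lambda\|u\|^2 .
\]
The functions $g(\theta_i)\phi_{\theta_i}$ are independent. Each has mean
$Au=f-\lambda u$ and satisfies
$\E\|g(\theta_i)\phi_{\theta_i}\|^2\le B^2\langle u,Au\rangle$. Splitting the error
into squared bias and variance, we get
\[
\E\Big\|f-\frac1T\sum_{i=1}^Tg(\theta_i)\phi_{\theta_i}\Big\|^2
\le\lambda^2\|u\|^2+\frac{B^2}{T}\langle u,Au\rangle\le\lambda S .
\]

It remains to show that $S\le\|f\|_{\HH_K}^2$. The functional
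$v\mapsto\langle u,v\rangle$ is bounded on $\HH_K$, so it equals
$\langle p,v\rangle_{\HH_K}$ for some $p\in\HH_K$. Taking $v=K(\x,\cdot)$ shows that
$p={\rm O}_Ku$. Taking $v=p$ and using the hypothesis gives
\[
\|p\|_{\HH_K}^2=\langle u,{\rm O}_Ku\rangle
\le\langle u,Au\rangle+\varepsilon\Big(\int|u|\,d\mu\Big)^2
\le\langle u,Au\rangle+\lambda\|u\|^2=S .
\]
Hence $S=\langle p,f\rangle_{\HH_K}\le\sqrt S\,\|f\|_{\HH_K}$, as required.
\end{proof}

\section{Proof of Theorem~\ref{thm:bias}: one induction over the layers}
The following lemma describes how a Gaussian expectation responds to a random change
of the covariance.

\begin{lemma}\label{lem:gauss}
Let $P$ be a fixed and $Q$ a random positive semidefinite $2\times2$ matrix. Suppose
that $D=Q-P$ satisfies $\E D_{ab}^2\le V$ and $|\E D_{ab}|\le m$ for all $a,b$. Then
$R=G_\psi(Q)-G_\psi(P)$ satisfies
\begin{align}
\E R^2&\le\tfrac14|\psi|_2^2\,V &&\text{if }\psi\in C_b^2,\label{eq:square}\\
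|\E R|&\le\tfrac12|\psi|_2\,m+\tfrac18|\psi|_4\,V &&\text{if }\psi\in C_b^4.
\label{eq:mean}
\end{align}
\end{lemma}

\begin{proof}
Fix a value of $Q$, and take independent vectors
$\boldsymbol\xi\sim\mathcal{N}(\mathbf{0},P)$ and
$\boldsymbol\eta\sim\mathcal{N}(\mathbf{0},Q)$. Then
$\z_t=\sqrt{1-t}\,\boldsymbol\xi+\sqrt t\,\boldsymbol\eta$ has covariance $P+tD$.
Gaussian integration by parts reads
$\E[\eta_aF(\boldsymbol\eta)]=\sum_bQ_{ab}\,\E\,\partial_bF(\boldsymbol\eta)$ for
$F\in C_b^1$. It holds for singular $Q$ as well, since $\boldsymbol\eta$ is a linear
image of a standard Gaussian vector. Applying it to $\boldsymbol\eta$ and to
$\boldsymbol\xi$ gives, for $0<t<1$,
\[
\frac{d}{dt}\E\,\psi(\z_t)
=\frac12\sum_a\E\Big[\partial_a\psi(\z_t)
\Big(\frac{\eta_a}{\sqrt t}-\frac{\xi_a}{\sqrt{1-t}}\Big)\Big]
=\frac12\sum_{a,b}D_{ab}\,\E\,\psi_{ab}(\z_t),
\]
where $\psi_{ab}=\partial_a\partial_b\psi$. As $\E\,\psi(\z_t)$ is continuous on
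$[0,1]$, we obtain
\begin{equation}\label{eq:price}
R=\frac12\sum_{a,b}D_{ab}\int_0^1G_{\psi_{ab}}(P+tD)\,dt .
\end{equation}
Thus $|R|\le\frac12\sum_{a,b}\|\psi_{ab}\|_\infty|D_{ab}|$. Now let $Q$ be random
again. Minkowski's inequality gives \eqref{eq:square}.

For \eqref{eq:mean}, write $G_{\psi_{ab}}(P+tD)=G_{\psi_{ab}}(P)+R_{ab}(t)$ in
\eqref{eq:price}. The deterministic terms $G_{\psi_{ab}}(P)$ contribute at most
$\frac12|\psi|_2\,m$ to $|\E R|$. By Cauchy--Schwarz and \eqref{eq:square}, applied to
the function $\psi_{ab}$ and the random matrix $P+tD$,
\[
|\E[D_{ab}R_{ab}(t)]|\le\sqrt V\cdot\tfrac12|\psi_{ab}|_2\,t\sqrt V .
\]
Since $\sum_{a,b}|\psi_{ab}|_2=|\psi|_4$ and $\int_0^1t\,dt=\frac12$, these terms
contribute at most $\frac18|\psi|_4V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Fix $\x_1,\x_2$, let $D^{(h)}=\Lambda^{(h)}_{\rm emp}-\Lambda^{(h)}$, and define
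\[
V_0=0,\qquad V_{h+1}=C_2^2V_h+\frac{\|\sigma\|_\infty^4}{n_{h+1}} .
\]
We prove by induction on $h$ that, for all $a,b\in\{1,2\}$,
\begin{equation}\label{eq:induction}
\E\big(D^{(h)}_{ab}\big)^2\le V_h,\qquad\big|\E D^{(h)}_{ab}\big|\le MV_h .
\end{equation}
This holds for $h=0$ because $D^{(0)}=0$. Assume it for some $h<L$, fix $a,b$, and let
$\psi(\z)=\sigma(z_a)\sigma(z_b)$. Whether or not $a=b$, the Leibniz rule gives
$|\psi|_k\le\sum_{i=0}^k\binom ki\|\sigma^{(i)}\|_\infty\|\sigma^{(k-i)}\|_\infty$.
In particular, $|\psi|_2\le2C_2$ and $|\psi|_4\le16M$.

Condition on $W^{(1)},\dots,W^{(h)}$. Each row $\mathbf w$ of $W^{(h+1)}$ produces a
pair $(\mathbf w\,\alpha^{(h)}(\x_1,\theta),\mathbf w\,\alpha^{(h)}(\x_2,\theta))$,
and these pairs are independent with law
$\mathcal{N}(\mathbf{0},\Lambda^{(h)}_{\rm emp})$. The $(a,b)$ entry of
$\Lambda^{(h+1)}_{\rm emp}$ is the average of $\psi$ over the $n_{h+1}$ pairs, while
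that of $\Lambda^{(h+1)}$ is $G_\psi(\Lambda^{(h)})$. Hence $D^{(h+1)}_{ab}$ has
conditional variance at most $\|\sigma\|_\infty^4/n_{h+1}$ and conditional mean
\[
R=G_\psi(\Lambda^{(h)}_{\rm emp})-G_\psi(\Lambda^{(h)}).
\]
Lemma~\ref{lem:gauss} with $V=V_h$ and $m=MV_h$ now gives
\begin{align}
\E\big(D^{(h+1)}_{ab}\big)^2
&\le\E R^2+\frac{\|\sigma\|_\infty^4}{n_{h+1}}
\le C_2^2V_h+\frac{\|\sigma\|_\infty^4}{n_{h+1}}=V_{h+1},\notag\\
\big|\E D^{(h+1)}_{ab}\big|
&=|\E R|\le(C_2+2)MV_h\le C_2^2MV_h,\label{eq:step}
\end{align}
where the last inequality uses $C_2\ge2$. Since $C_2^2V_h\le V_{h+1}$, this proves
\eqref{eq:induction} for $h+1$. Finally, \eqref{eq:step} with $h=L-1$ and
$(a,b)=(1,2)$ reads
\[
\big|\tilde\Sigma^{(L)}(\x_1,\x_2)-\Sigma^{(L)}(\x_1,\x_2)\big|
\le C_2^2MV_{L-1}=C_1^2\sum_{j=1}^{L-1}\frac{C_2^{2L-2j}}{n_j}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
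\begin{proof}
If $\sigma=0$, then $f=0$ and there is nothing to prove. Otherwise apply
Theorem~\ref{thm:features} with $K=\Sigma^{(L)}$,
$\phi_\theta=\alpha^{(L)}(\cdot,\theta)$ and $B=\|\sigma\|_\infty$. By
\eqref{eq:finite} and Theorem~\ref{thm:bias}, we may take
$\varepsilon=C_1^2\sum_{j=1}^{L-1}C_2^{2L-2j}/n_j$. When $L=1$, the definitions give
$\tilde\Sigma^{(1)}=\Sigma^{(1)}$, so $\varepsilon=0$ works for every bounded Borel
$\sigma$.

Write $\theta_i=(W^{(i,1)},\dots,W^{(i,L)})$ and set $w_i=g(\theta_i)/T$. Then
$\E\|f-\tilde f\|^2$ is at most the square of the right side of \eqref{eq:main}. This
is the root mean square statement, and it implies that \eqref{eq:main} holds for at
least one realization of $\theta_1,\dots,\theta_T$.
\end{proof}

\end{document}
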